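# What a Training-Data-Free Monitor Must Remember

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployment monitor should detect model deterioration without labels, ignore harmless shifts, and keep no training data. We determine what the third requirement costs once the first two are met, for linear heads on $d$ features and error tolerance $\epsilon$. The best monitor calibrated on $n$ examples memorizes $\tilde\Theta(d^3/(\epsilon^2n))$ bits about those particular examples, beyond anything it learns about their population. At the usual sample size $n\approx d/\epsilon$ this is, up to logarithmic factors, the size of the training set, and it permits partial recovery of individuals' private attributes. A differentially private monitor needs $\tilde\Theta(d^{3/2}/\epsilon)$ examples. However large $n$ is, every monitor occupies as many bits as $\Omega(d/\epsilon)$ raw examples. The lower bounds hold for all algorithms, with unlimited computation and deployment data. If alarms on harmless shifts are permitted, four data-dependent bits suffice.

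## 1 Introduction

A deployed classifier can degrade long before labels arrive to show it. Nguyen et al. [1] call this post-deployment deterioration (PDD) and ask three things of a monitor:

1. It uses no deployment labels.
2. It uses no training data after deployment, for reasons of privacy and storage.
3. It flags deteriorating shifts and stays quiet on non-deteriorating ones.

Their method, D3M, meets the second requirement by working in two stages. A **Calibrate** stage reads the training set and writes a summary. A **Deploy** stage reads only the summary and unlabeled inputs.

This separation protects privacy and saves storage only if the summary contains less than the data. In the idealized algorithm for which [1] gives guarantees, the summary includes the set of all hypotheses that fit the training sample. Neither its size nor its information content is bounded there. We show that both must be large for every possible monitor, already for a linear last layer on fixed features. Our contributions are the following.

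**The memorization trade-off.** We find the least possible mutual information between a monitor and its training sample, up to logarithmic factors. The main tool is a lower bound for detecting a direction hidden in another party's subspace (Lemma A.1).

**Consequences for privacy.** The memorized information includes attributes that are independent of everything in the population. Ruling this out by differential privacy takes about $\sqrt d$ times more data than training the head privately.

**A storage floor.** More data reduces memorization, but it never makes the monitor much smaller than a raw sample that would do the same job.

**The source of the cost.** Any two of the three requirements can be met together. In particular, a detector that may flag harmless shifts needs only four bits.

**Table 1.** Costs for linear heads with $b$-bit precision and privacy parameter $\rho$. Tildes hide powers of $b$ and of logarithms. The last row is proved here.

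| | Stored bits | Memorization | Private sample size |
|---|---|---|---|
| Training the head | $O(db)$ | $\tilde O(d^2/(\epsilon n))$ | $\tilde O(d/(\epsilon\rho))$ |
| **Monitoring the head** | $\tilde\Theta(d^2b/\epsilon)$ | $\tilde\Theta(d^3/(\epsilon^2n))$ | $\tilde\Theta(d^{3/2}/(\epsilon\rho))$ |

## 2 Background and Algorithm

### 2.1 Problem setup

Let $\mathcal H$ be a class of $\pm1$-valued functions on a finite domain $\mathcal X$. As in [1], $f\in\mathcal H$ is the base model, $g\in\mathcal H$ is the unknown ground truth, and $P,Q$ are the training and deployment marginals. Fix $0<\epsilon\le1/50$. We assume that the base model is well trained, $P(f\ne g)\le\epsilon/100$, and write
$$\mathcal H_p=\{h\in\mathcal H:P(h\ne g)\le\epsilon\}.$$

The shift is **deteriorating** if $Q(f\ne g)\ge\epsilon$. It is **non-deteriorating** if
$$Q(h\ne f)\le P(h\ne f)\qquad\text{for all }h\in\mathcal H_p.$$
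The latter says that there is no disagreement-based PDD (D-PDD), in the sense of [1], at error level $\epsilon$.

**Definition 1 (Monitor).** A monitor is a pair of randomized algorithms that know $f$ and share a data-independent random seed $R$. Calibrate maps a sample $S$ of $n$ i.i.d. examples from $P$, labeled by $g$, to a finite bit string $Z$. Deploy receives $Z$ and $m$ i.i.d. unlabeled examples from $Q$. For each fixed $(f,g,P,Q)$, it flags with probability at least $2/3$ if the shift is deteriorating, and at most $1/3$ if it is non-deteriorating.

A **D-PDD monitor** must also flag with probability at least $2/3$ whenever some $h\in\mathcal H$ has $P(h\ne f)\le\epsilon/100$ and $Q(h\ne f)\ge\epsilon$.

**Definition 2 (Costs).** The *size* of a monitor is the maximum length of $Z$. Its *memorization* on $(P,g)$ is $I(Z;S\mid R)$, measured in nats. It is *$(\rho,\delta)$-private* if $S\mapsto(Z,R)$ is $(\rho,\delta)$-differentially private under replacement of one example.

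Since $P$ and $g$ are held fixed, knowledge of the population does not count as memorization. This is the excess memorization of [8, 9].

**Linear heads.** Let $\mathbb F_b$ be the set of multiples of $2^{-b}$ in $[-2^b,2^b]$. Our main case is $\mathcal X=\mathbb F_b^d$ with
$$\mathcal H=\{x\mapsto\operatorname{sign}(\langle\omega,x\rangle+\omega_0):(\omega,\omega_0)\in\mathbb F_b^{d+1}\},\qquad \operatorname{sign}(0)=+1.$$
Both $\ln|\mathcal X|$ and $\ln|\mathcal H|$ are $O(db)$. Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

> *How much of the training set must survive inside $Z$?*

### 2.2 Overview of the algorithm

The following monitor attains our memorization bound. Let $\mathcal A=\{\{x:h(x)\ne f(x)\}:h\in\mathcal H\}$, and let $\hat P,\hat Q$ be the empirical marginals. Set
$$\gamma=\frac{\epsilon}{300},\quad T=\Big\lceil\frac{2\ln|\mathcal X|}{\gamma}\Big\rceil+1,\quad J=\ln\big(100T^2(2|\mathcal H|+1)\big),\quad \eta=\frac{2J}{\gamma n}.$$

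**1. (Calibrate)** Start with the uniform probability measure $\mu$ on $\mathcal X$. Repeat the following at most $T$ times.

- Give the action *stop* the score $\gamma$. For each $A\in\mathcal A$, give the action $(A,+)$ the score $\hat P(A)-4\mu(A)$, and give $(A,-)$ the score $\mu(A)/4-\hat P(A)$.
- Draw an action with probability proportional to $\exp(\eta n\cdot\text{score})$.
- On *stop*, halt. On $(A,\pm)$, multiply $\mu(x)$ by $e^{\pm1}$ for all $x\in A$, without renormalizing.

The summary $Z$ is the list of actions.

**2. (Deploy)** Rebuild $\mu$ from $Z$. Flag if some $A\in\mathcal A$ has $\mu(A)\le\epsilon/10$ and $\hat Q(A)\ge3\epsilon/4$.

### 2.3 Algorithmic insights

**Why the algorithm leaks little.** An example is charged for a round only when it lies in the selected set. A potential argument shows that the average example is charged $O(\ln|\mathcal X|)$ times, although there may be $T$ rounds.

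**Why no algorithm leaks much less.** A monitor does not have to estimate $P$. It has to produce one bit, for one $Q$ fixed in advance, with probability $2/3$. Tasks of this kind often admit tiny randomized sketches.

We rule these out as follows. The training distribution is narrow along a random subspace, and the deployment distribution is wide along another. The shift is harmless when the subspaces are independent. It can be harmful when they are correlated along a single direction. Deploy cannot identify that direction from its own data, and Calibrate does not know it in advance. The summary must therefore be informative about a typical direction of the whole subspace.

## 3 Provable Guarantees

All proofs are in Appendix A. Every lower bound holds for every deployment sample size $m$.

### 3.1 Memorization

**Theorem 3.1 (Lower bound).** Let $d/\epsilon\le n\le e^{c\sqrt d}$ and $b\ge C\ln d$. For every monitor for linear heads there is an instance $(P,g)$, with $f=g$, on which
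$$I(Z;S\mid R)\ \ge\ \frac{c\,d^3}{\epsilon^2\,n\,\ln^6n}.$$
For D-PDD monitors the factor $\ln^6n$ can be deleted.

**Theorem 3.2 (Upper bound).** For any finite $\mathcal X,\mathcal H$ and any $n,m\ge CJ/\epsilon$, the algorithm of Section 2.2 is a D-PDD monitor. On every instance,
$$I(Z;S)\le\frac{CJ^2\ln(2|\mathcal X|)}{\epsilon^2n}.$$
For linear heads this is $\tilde O(d^3/(\epsilon^2n))$.

The next theorem identifies what is memorized.

**Theorem 3.3 (Attribute recovery).** The distribution in Theorem 3.1 can be chosen as follows. Example $i$ is a quantized encoding of $(U_i,F(U_i)+\xi_i)$, where $F$ is a fixed function and $\xi_i\sim N(0,I_k)$ is independent of $U_i$. Here $k\ge cd/\ln^2n$, and $k\ge cd$ for D-PDD monitors. There is an estimator $\hat\xi$, depending only on $F,R,Z$ and $U_1,\dots,U_n$, such that
$$\frac1{nk}\sum_{i=1}^n\mathbb E\|\xi_i-\hat\xi_i\|^2\le1-c\Big(\frac{k}{\epsilon n}\Big)^2.$$

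**Practical insights.** Think of $U_i$ as the public part of a record and $\xi_i$ as the individual's deviation from the population. Without $Z$, the left side is at least $1$, even for an observer who knows $P$ exactly. A D-PDD monitor trained on $O(d/\epsilon)$ examples reveals a constant fraction of this individual variance.

### 3.2 Privacy

**Corollary 3.4.** Let $0<\rho\le1$ and $0<\delta\le\rho^2/(db)$. Under the hypotheses of Theorem 3.1, every $(\rho,\delta)$-private monitor for linear heads satisfies
$$n\ln^3n\ \ge\ \frac{c\,d^{3/2}}{\epsilon\rho}.$$
Conversely, $n=\tilde O(d^{3/2}/(\epsilon\rho))$ examples suffice.

**Practical insights.** A curator who keeps the data can issue one private verdict with only $\tilde O(d/(\epsilon\rho))$ examples (Appendix A.6). Preparing a data-free monitor for that same verdict costs about $\sqrt d$ times more.

### 3.3 Storage

**Theorem 3.5.** Let $d\ge C\ln(1/\epsilon)$ and $b\ge C\ln d$. For every $n$, every monitor for linear heads has size at least $c\,d^2b/\epsilon$. Storing $O((d/\epsilon)\ln(1/\epsilon))$ raw examples gives a monitor whose size is within $O(\ln(1/\epsilon))$ of this bound.

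**Proposition 3.6.** Weaken Definition 1 by requiring a low flag probability only when $Q=P$. For any finite $\mathcal X,\mathcal H$, a summary of four bits then suffices, provided $n=m\ge CJ^2\ln(2|\mathcal X|)/\epsilon^2$.

**Practical implications.** With deployment labels, no summary is needed. With stored data, labels are not needed. With false alarms allowed, four bits are enough. Only the three requirements together are in conflict.

On fixed features, a Gaussian last-layer posterior has $O(d^2)$ parameters even with a full covariance matrix. At $O(b)$ bits per parameter it is too small to be a monitor once $\epsilon$ is small, however it is sampled or tempered. The theorems of [1] are consistent with this, since they do not restrict the summary.

## 4 Related Work

**Monitoring and testing under shift.** Disagreement methods [1, 2, 3] and testable learning with distribution shift [4, 5] give label-free guarantees. Recent work characterizes their sample complexity through identity testing against bounded distinguishers [6, 7]. These results concern samples and running time. We know of no earlier lower bound on what a deterioration monitor retains about its training set.

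**Memorization and privacy.** Brown et al. [8] and Feldman, Kornowski and Lyu [9] prove that memorization is necessary for cluster classification. The step from information about a parameter to memorization of the sample follows [9]; see also [10]. We carry it out with the log-Sobolev inequality, used in a related way in [11], which also yields Theorem 3.3. The exponent $3/2$ is familiar from private query release [12] and covariance estimation in spectral norm [13]. Those bounds need an output that is accurate in all directions at once. Obtaining one from a monitor by repetition and a union bound loses a factor $d$. Lemma A.1 avoids this loss.

**Sketching and communication.** Andoni, Malkin and Nosatzki [14] study two-party closeness testing, where communication becomes polylogarithmic as samples grow. Quadratic lower bounds are known for *linear* sketches of the operator norm [15] and for *finding* an approximate null vector [16]. For subspace sketches of arbitrary finite distortion, [17] proves $\Omega(d^2)$ bits when all queries must be answered simultaneously, and $\Omega(d)$ for a single query. Our bounds concern one decision made from an arbitrary summary.

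**Techniques used here.** Our algorithm is a variant of multiplicative weights with the exponential mechanism [18], analyzed through leave-one-out divergence [19]. The private upper bound is an application of [20]. The truncated second-moment method is standard for spiked matrices [21]. Theorem 3.5 uses augmented indexing [22], and its product form was suggested by Aaronson's one-way protocol with a witness for indexing [23]. Proposition 3.6 uses correlated sampling as in [24].

## 5 Conclusion and Limitations

Our lower bounds are worst-case over the training distribution, and their constants are not optimized. They do not measure the leakage of a particular trained system. The memorization and privacy bounds match up to powers of $b$ and logarithms. Our algorithm is not computationally efficient, and its analysis assumes binary labels generated by a member of $\mathcal H$. The memorization cost of the weaker detectors of Proposition 3.6 at small $n$ remains open.

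Within these limits, the requirement to keep no training data has three different answers. Differential privacy becomes possible at about $d^{3/2}/\epsilon$ examples. Bounded total memorization becomes possible at about $d^3/\epsilon^2$. A summary much smaller than $d/\epsilon$ raw examples is never possible.

## References

[1] V. Nguyen, C. Shui, V. Giri, S. Arya, A. Verma, F. Razak, R. G. Krishnan. Reliably detecting model failures in deployment without labels. arXiv:2506.05047.

[2] T. Ginsberg, Z. Liang, R. G. Krishnan. A learning based hypothesis test for harmful covariate shift. ICLR 2023.

[3] E. Rosenfeld, S. Garg. (Almost) provable error bounds under distribution shift via disagreement discrepancy. NeurIPS 2023.

[4] A. Klivans, K. Stavropoulos, A. Vasilyan. Testable learning with distribution shift. arXiv:2311.15142.

[5] G. Chandrasekaran et al. Efficient discrepancy testing for learning with distribution shift. arXiv:2406.09373.

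[6] M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645.

[7] K. Stavropoulos. Multiaccuracy as an error benchmark for learning with distribution shift. arXiv:2611.19701.

[8] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC 2021.

[9] V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.

[10] Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.

[11] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT 2019.

[12] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

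[13] G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS 2022.

[14] A. Andoni, T. Malkin, N. S. Nosatzki. Two party distribution testing: communication and security. arXiv:1811.04065.

[15] Y. Li, D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. arXiv:2202.09797.

[16] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498.

[17] D. Woodruff, T. Yasuda. High-dimensional geometric streaming in polynomial space. arXiv:2204.03790.

[18] M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NeurIPS 2012.

[19] V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT 2018.

[20] B. Ghazi et al. PREM: privately answering statistical queries with relative error. arXiv:2502.14809.

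[21] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. Ann. Statist., 2018.

[22] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.

[23] S. Aaronson. QMA/qpoly ⊆ PSPACE/poly: de-Merlinizing quantum protocols. CCC 2006.

[24] M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.

[25] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.

[26] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.

# Appendix

## A Theoretical Setup and Analysis

### A.1 Preliminary quantities

Matrix norms are operator norms. We use four standard facts.

- **(F1)** A standard Gaussian matrix with both dimensions at most $N$ has norm at most $3\sqrt N$ with probability at least $1-e^{-N/2}$.
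- **(F2)** $\Pr[\chi^2_N>y]\le2^{N/2}e^{-y/4}$.
- **(F3)** For a uniform sign vector $\zeta$, we have $\Pr[\langle\alpha,\zeta\rangle\ge\|\alpha\|/2]\ge3/32$ (Paley–Zygmund). For $y>0$, we have $\Pr[\langle\alpha,\zeta\rangle\ge y]\le e^{-y^2/(2\|\alpha\|^2)}$ (Hoeffding).
- **(F4)** For a smooth positive function $\phi$ of a standard Gaussian vector, $\mathbb E[\phi\ln(\phi/\mathbb E\phi)]\le\frac12\mathbb E[\|\nabla\phi\|^2/\phi]$ [25].

In both lower bounds $f\equiv+1$, so the base model carries no information. The distribution $P$ is a uniform mixture of $L=\lfloor1/(50\epsilon)\rfloor$ clusters, and
$$50\epsilon\le1/L\le100\epsilon.$$
The first $\lceil\log_2L\rceil\le d/3$ coordinates hold a binary code $c_\ell$ for the cluster. On binary codes, the Hamming distance $D_\ell(x)$ to $c_\ell$ is an affine function with integer coefficients. Unused coordinates are zero.

### A.2 The hidden direction lemma

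**Lemma A.1.** Let $\lambda\ge1$ and $200\le k\le10^{-4}p/\lambda^4$. Let $\theta\in\mathbb R^{k\times p}$ be standard Gaussian, and let $Z$ be any random variable with $I(Z;\theta)\le k^2/200$. Independently of $(\theta,Z)$ and of each other, draw a uniform unit vector $a\in\mathbb R^k$, uniform signs $s\in\{\pm1\}^k$, and a standard Gaussian $G\in\mathbb R^{k\times p}$. Put
$$w=\theta^\top a,\qquad G^+=G+\frac{\lambda}{\sqrt p}\,sw^\top.$$
Then $\operatorname{TV}\big((Z,G),(Z,G^+)\big)\le0.1$.

*Proof.* **Step 1: $Z$ says little about $w$.** Let $a_1,\dots,a_k$ be an independent Haar-random orthonormal basis. Given the basis, the vectors $\theta^\top a_j$ are independent and determine $\theta$. Mutual information is superadditive over independent variables, so
$$I(Z;\theta)\ge\sum_jI(Z;\theta^\top a_j\mid a_j)=k\,I(Z;w\mid a)\ge k\,I(Z;w).$$
The law of $w$ is $\nu=N(0,I_p)$. Let $\pi_z$ be its conditional density with respect to $\nu$ given $Z=z$. Since $y\ln(1/y)\le1$, we have $\mathbb E(\ln\pi_Z(w))_+\le k/200+1$. By Markov's inequality and (F1), the event
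$$\mathcal G=\{\pi_Z(w)\le e^k,\ \|\theta\|\le3\sqrt p\}$$
has probability at least $0.98$.

**Step 2: a truncated second moment.** Let $\Lambda_w$ be the density of $G^+$, given $w$, with respect to the law of $G$. Set $\kappa=k\lambda^4/(2p^2)$. Gaussian integration gives
$$\mathbb E_G[(\Lambda_w-1)(\Lambda_{w'}-1)]=\cosh^k\!\big(\lambda^2\langle w,w'\rangle/p\big)-1\le e^{\kappa\langle w,w'\rangle^2}-1.$$
Let $(\theta',a')$ be a conditionally independent copy of $(\theta,a)$ given $Z$, and define $w',\mathcal G'$ from it. The total variation distance equals $\frac12\mathbb E\big|\mathbb E[\Lambda_w(G)-1\mid Z,G]\big|$. Splitting along $\mathcal G$ and applying Cauchy–Schwarz bounds it by
$$\Pr(\mathcal G^c)+\tfrac12\sqrt K,\qquad K=\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\big(e^{\kappa\langle a,\theta w'\rangle^2}-1\big)\big].\tag{1}$$
The integrand is nonnegative. We may therefore keep only the norm condition from $\mathcal G$ and only the density condition from $\mathcal G'$. Given $(Z,\theta,w')$, the vector $a$ is still uniform. Hence
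$$K\le\sup_{z,\ \|\theta\|\le3\sqrt p}\int F_\theta\,\min(\pi_z,e^k)\,d\nu,\qquad F_\theta(w')=\mathbb E_ae^{\kappa\langle a,\theta w'\rangle^2}-1.$$

**Step 3: bounding the integral.** Fix such a $\theta$, and let $\mathcal N=\{w':\|\theta w'\|^2\le180pk\}$. By Jensen's inequality in the squared radius, replacing $a$ by $N(0,I_k/k)$ can only increase $F_\theta$. So on $\mathcal N$,
$$F_\theta(w')\le\big(1-2\kappa\|\theta w'\|^2/k\big)^{-1/2}-1\le(1-0.018)^{-1/2}-1\le0.01.$$
Since $\pi_z$ integrates to one, $\mathcal N$ contributes at most $0.01$.

The matrix $\theta$ has rank at most $k$, so (F2) gives $\nu(\mathcal N^c)\le\Pr[\chi_k^2>20k]\le e^{-4k}$. Also,
$$\int F_\theta^2\,d\nu\le\mathbb E_a\int e^{2\kappa\langle\theta^\top a,w'\rangle^2}d\nu(w')\le(1-36\kappa p)^{-1/2}\le4.$$
By Cauchy–Schwarz, $\mathcal N^c$ contributes at most $e^k\cdot2\cdot e^{-2k}$. Thus $K\le0.011$, and the bound in (1) is below $0.1$. ∎

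### A.3 The hard instance

Take $t=\lceil1+\sqrt{2\ln(100n)}\rceil$ for general monitors and $t=6$ for D-PDD monitors. Set
$$p=\lfloor d/3\rfloor,\quad\lambda=200(t+2),\quad k=\lfloor10^{-4}p/\lambda^4\rfloor,\quad M=\sqrt{p/k},\quad r=40d.$$
The hypotheses of Theorem 3.1 give $k\ge200$. Moreover, $k\ge cd/\ln^2n$ in the first case and $k\ge cd$ in the second.

For $y\in\mathbb R^{p+k}$ with $\|y\|\le r$, let $\psi(y)$ round each coordinate toward zero into $\mathbb F_b$. For $\|y\|>r$, let $\psi(y)=0$. Since $b\ge C\ln d$, we may assume that $2^{-b}\sqrt d\,(r+4)\le1/500$ and $t+4rd\le2^b$.

**Training distribution.** Given matrices $\theta=(\theta_1,\dots,\theta_L)$ in $\mathbb R^{k\times p}$, an example from $P_\theta$ is $(c_\ell,\psi(u,v))$, where
$$\ell\sim\operatorname{Unif}[L],\qquad u\sim N(0,M^2I_p),\qquad\xi\sim N(0,I_k),\qquad v=\theta_\ell u/\sqrt p+\xi,$$
with $\ell,u,\xi$ independent.

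**Deployment distribution.** Given $\ell$ and $Y\in\mathbb R^{k\times p}$, the distribution $Q_{\ell,Y}$ puts mass $1-1/L$ on $(c_\ell,0)$. With the remaining probability it draws uniform signs $\zeta\in\{\pm1\}^k$ and outputs
$$\Big(c_\ell,\ \psi\big(Y^\top\zeta/(48\sqrt k),\,0\big)\Big).$$

In the next two lemmas, $\ell$ is fixed, $\theta$ is standard Gaussian, and $a,w,G,G^+$ are built from $\theta_\ell$ as in Lemma A.1.

**Lemma A.2 (Non-deteriorating shift).** With probability at least $0.99$, the shift from $P_\theta$ to $Q_{\ell,G}$ is non-deteriorating for $g=f$.

*Proof.* Apply (F1) to $\theta_\ell$, to $G$, and to the restriction of $G$ to the row space of $\theta_\ell$. With probability at least $0.99$,
$$\|\theta_\ell\|\le3\sqrt p,\qquad\|G\|\le3\sqrt p,\qquad\|G\theta_\ell^\top\|\le9\sqrt{kp}.$$
Assume these bounds. Then $\psi$ truncates no deployment point. Within cluster $\ell$, the vector $(u,v)$ is the image of a standard Gaussian of dimension at most $2p$ under a map of norm at most $5M$. It is therefore truncated with probability at most $\Pr[\chi^2_{2p}>40p]\le e^{-7k}$.

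Let $h\in\mathcal H_p$, and let $q$ be the $P_\theta$-probability of $h=-1$ conditional on cluster $\ell$. Then $q\le\epsilon L\le1/50$. On this cluster, $\{h=-1\}$ has the form $\{y:\langle\omega,y\rangle>\tau\}$, with $\omega=(\alpha,\beta)\in\mathbb R^p\times\mathbb R^k$. If $\omega=0$, this set is empty and we are done. Otherwise put
$$\alpha'=\alpha+\theta_\ell^\top\beta/\sqrt p,\qquad\sigma^2=M^2\|\alpha'\|^2+\|\beta\|^2,\qquad x=\tau/\sigma.$$
Then $\langle\omega,(u,v)\rangle\sim N(0,\sigma^2)$ and $\|\omega\|\le5\sigma$. So rounding changes an inner product with $\omega$ by at most $\sigma/100$. Writing $\bar\Phi$ for the Gaussian upper tail,
$$q\ge\bar\Phi(x+0.01)-e^{-7k}.$$
This forces $x\ge1$. In particular, $h(c_\ell,0)=+1$.

At the other deployment points, the unrounded inner product is a Rademacher sum whose coefficient vector has norm
$$\frac{\|G\alpha\|}{48\sqrt k}\le\frac{3M\|\alpha'\|+9\|\beta\|}{48}\le\frac\sigma4.$$
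If $x>\sqrt k$, it follows that $Q_{\ell,G}(h=-1)=0$. If $1\le x\le\sqrt k$, then (F3) gives $Q_{\ell,G}(h=-1)\le e^{-7x^2}/L$. In that range,
$$\bar\Phi(x+0.01)\ge(2\pi)^{-1/2}e^{-(x+1.01)^2/2}\ge e^{-3x^2},$$
so $q\ge e^{-3x^2}-e^{-7x^2}\ge e^{-7x^2}$. In both cases $Q_{\ell,G}(h\ne f)\le q/L\le P_\theta(h\ne f)$. ∎

**Lemma A.3 (Deteriorating shift).** With probability at least $0.99$, there is $h\in\mathcal H$ with
$$P_\theta(h\ne f)\le e^{-(t-1)^2/2}/L\le\epsilon/100,\qquad Q_{\ell,G^+}(h\ne f)\ge\epsilon.$$

*Proof.* By (F1) and $\chi^2$ concentration, with probability at least $0.99$,
$$\|\theta_\ell\|,\|G\|\le3\sqrt p,\qquad p/2\le\|w\|^2\le2p,\qquad\|Gw\|\le3\sqrt{kp}.$$
Assume these bounds. Let $\omega^*=(-w/\sqrt p,\,a)$, which has norm at most $4$, and let $\omega$ be its rounding toward zero. For $x=(\text{code},y)$ define
$$h(x)=\operatorname{sign}\big(t+4rD_\ell(x)-\langle\omega,y\rangle\big).$$
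This classifier lies in $\mathcal H$ and equals $+1$ on all other clusters. Whenever $\|y\|\le r$, we have $|\langle\omega,\psi(y)\rangle-\langle\omega^*,y\rangle|\le1$.

On cluster $\ell$ of $P_\theta$, we have $\langle\omega^*,(u,v)\rangle=\langle a,\xi\rangle\sim N(0,1)$, and truncated points are labeled $+1$. So $P_\theta(h\ne f)\le e^{-(t-1)^2/2}/L$. This is at most $\epsilon/100$ for both choices of $t$.

No deployment point is truncated, because $\|G^+\|\le6\sqrt p$. The unrounded inner product with $\omega^*$ is $-\langle G^+w,\zeta\rangle/(48\sqrt{kp})$, and
$$\|G^+w\|\ge\lambda\sqrt{k/p}\,\|w\|^2-\|Gw\|\ge(\lambda/2-3)\sqrt{kp}.$$
By (F3), with probability at least $3/32$ over $\zeta$, the inner product is at least $(\lambda/2-3)/96\ge t+2$. Hence $Q_{\ell,G^+}(h\ne f)\ge3/(32L)\ge\epsilon$. ∎

### A.4 Proof of Theorems 3.1 and 3.3

Draw a standard Gaussian $\theta$. Run Calibrate on $n$ examples from $P_\theta$, all labeled $+1$. Write $U_i=(\ell_i,u_i)$, $V=(U_1,\dots,U_n,R)$ and $\xi=(\xi_1,\dots,\xi_n)$. The variables $\theta,V,\xi$ are independent.

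The vectors $v_i$ stack into $B\theta+\xi$, where $B$ is the linear map $\theta\mapsto(\theta_{\ell_i}u_i/\sqrt p)_{i\le n}$. Since $n/L\ge50d$, a Chernoff bound, (F1) and a union bound show that the following holds with probability at least $0.99$. Every cluster has at most $2n/L$ examples, and the matrix of its $u_i$ has norm at most $3M\sqrt{2n/L}$. Call this event $\mathcal E$. It depends only on $V$, and on it
$$\|B\|^2\le\frac{18n}{Lk}.\tag{2}$$

**Step 1: the summary is informative about $\theta$.** Fix $\ell$. Given $(Z,V,Y)$, run Deploy on $m$ examples from $Q_{\ell,Y}$.

If $Y=G$, Lemma A.2 bounds the flag probability by $1/3+0.01$.

If $Y=G^+$, fix an outcome of $(\theta,a,s,G)$ for which Lemma A.3 supplies $h$. A D-PDD monitor must flag with probability at least $2/3$. A general monitor must do so when the ground truth is $h$. For the corresponding choice of $t$, the sample labeled by $h$ differs from our sample with probability at most $nP_\theta(h\ne f)\le0.01$. In either case, the overall flag probability is at least $2/3-0.02$.

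The two flag probabilities still differ by more than $0.1$ after conditioning on $\mathcal E$. This conditioning leaves the law of $(\theta,a,s,G)$ unchanged. Lemma A.1, applied to the pair $(Z,V)$, gives $I(Z,V;\theta_\ell\mid\mathcal E)>k^2/200$. Summing over the independent $\theta_\ell$,
$$I(Z;\theta\mid V,\mathcal E)\ge Lk^2/200.\tag{3}$$

**Step 2: the summary is informative about $\xi$.** Fix $V$. Let $\chi_z(y)$ be the probability that Calibrate outputs $z$ when the stacked vectors $v_i$ equal $y$. This function does not depend on $\theta$. Put
$$\phi_z(\theta)=\mathbb E_\xi\,\chi_z(B\theta+\xi),\qquad\hat\xi(z,V,\theta)=\mathbb E[\xi\mid Z=z,V,\theta].$$
Each $\phi_z$ is either identically zero or smooth and positive. Differentiating the Gaussian density gives
$$\nabla\phi_z(\theta)=B^\top\mathbb E_\xi[\xi\,\chi_z(B\theta+\xi)]=\phi_z(\theta)\,B^\top\hat\xi(z,V,\theta).$$
Apply (F4) and sum over $z$. For this value of $V$,
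$$I(Z;\theta)=\sum_z\mathbb E_\theta\Big[\phi_z\ln\frac{\phi_z}{\mathbb E_\theta\phi_z}\Big]\le\tfrac12\|B\|^2\,\mathbb E\big[\|\hat\xi\|^2\mid V\big].$$
Average over $V\in\mathcal E$ and use (2) and (3):
$$\mathbb E\|\hat\xi\|^2\ge\frac{L^2k^3}{2000\,n}.\tag{4}$$

**Step 3: fixing the population.** Choose a value of $\theta$ conditional on which (4) holds, and take $P=P_\theta$ and $g=f$. Since $\hat\xi$ is a conditional mean,
$$\mathbb E\|\xi-\hat\xi\|^2=nk-\mathbb E\|\hat\xi\|^2.$$
Together with $L\ge1/(100\epsilon)$, this proves Theorem 3.3.

A distribution with mean $y$ has divergence at least $\|y\|^2/2$ from the standard Gaussian. With data processing, this gives
$$I(Z;S\mid R)\ge I(Z;\xi\mid V)\ge\tfrac12\mathbb E\|\hat\xi\|^2\ge\frac{c\,k^3}{\epsilon^2n}.$$
The lower bounds on $k$ now prove Theorem 3.1. ∎

### A.5 Proof of Theorem 3.2

Take $C$ large enough that $\eta\le1$.

**Termination.** In any round, the selected score is more than $\gamma/2$ below the maximum with probability at most $(2|\mathcal H|+1)e^{-J}=1/(100T^2)$. Call a run *good* if this never happens. For every sample, a run is good with probability at least $1-1/(100T)$.

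Consider the potential
$$\Psi(\mu)=\sum_x\Big(\hat P(x)\ln\frac{\hat P(x)}{\mu(x)}-\hat P(x)+\mu(x)\Big)\ge0.$$
Initially it is at most $\ln|\mathcal X|$. In a good run, every update has score at least $\gamma/2$.

- An update $(A,+)$ then has $\mu(A)\le\hat P(A)/4$, and it lowers $\Psi$ by $\hat P(A)-(e-1)\mu(A)$.
- An update $(A,-)$ then has $\mu(A)\ge4\hat P(A)$, and it lowers $\Psi$ by $(1-1/e)\mu(A)-\hat P(A)$.

In both cases the decrease is at least $\max\{\gamma,\hat P(A)\}/2$. So a good run selects *stop* within $T$ rounds, and its selected sets $A_j$ satisfy $\sum_j\hat P(A_j)\le2\ln|\mathcal X|$. Including the other runs,
$$\mathbb E\sum_j\hat P(A_j)\le2\ln|\mathcal X|+1.\tag{5}$$

**Correctness.** When a good run stops, all scores are at most $3\gamma/2$. Thus, for all $A\in\mathcal A$,
$$\mu(A)\le4\hat P(A)+\epsilon/50,\qquad\hat P(A)\le4\mu(A)+\epsilon/200.\tag{6}$$
By Chernoff and union bounds, with probability at least $0.99$, all $A\in\mathcal A$ satisfy
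$$P(A)\le\epsilon/100\Rightarrow\hat P(A)\le\epsilon/50,\qquad P(A)>\epsilon/2\Rightarrow\hat P(A)>0.41\epsilon.\tag{7}$$
So for any marginal $P$, with probability at least $0.98$,
$$P(A)\le\epsilon/100\ \Rightarrow\ \mu(A)\le\epsilon/10\ \Rightarrow\ P(A)\le\epsilon/2.\tag{8}$$
Likewise, with probability at least $0.99$, all $A\in\mathcal A$ satisfy
$$Q(A)\ge\epsilon\Rightarrow\hat Q(A)\ge3\epsilon/4,\qquad Q(A)\le\epsilon/2\Rightarrow\hat Q(A)<3\epsilon/4.\tag{9}$$

Assume (8) and (9). Any $A$ with $P(A)\le\epsilon/100$ and $Q(A)\ge\epsilon$ triggers a flag. This includes $A=\{g\ne f\}$ under a deteriorating shift.

Now suppose the shift is non-deteriorating and $\mu(h\ne f)\le\epsilon/10$. Then $P(h\ne f)\le\epsilon/2$, so $h\in\mathcal H_p$ and $Q(h\ne f)\le\epsilon/2$. No flag is raised.

**Memorization.** Let $\mathcal M(S)$ be the law of $Z$. Let $\mathcal M_i(S_{-i})$ be its law when $\hat P(A)$ is replaced by $n^{-1}\sum_{j\ne i}\mathbf 1[x_j\in A]$. Since the examples are independent,
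$$I(Z;S)\le\sum_iI(Z;x_i\mid S_{-i})\le\sum_i\mathbb E\operatorname{KL}\big(\mathcal M(S)\,\|\,\mathcal M_i(S_{-i})\big).$$
Fix a history of actions, and let $q,q'$ be the two laws of the next action. Then $q'\propto qe^{-\Delta}$, where $\Delta(A,\pm)=\pm\eta\mathbf 1[x_i\in A]$ and $\Delta(\textit{stop})=0$. As $|\Delta|\le1$,
$$\operatorname{KL}(q\|q')=\mathbb E_q\Delta+\ln\mathbb E_qe^{-\Delta}\le\mathbb E_q[e^{-\Delta}-1+\Delta]\le\eta^2\Pr_q[x_i\in A].\tag{10}$$
Sum over rounds by the chain rule, then over $i$. By (5),
$$I(Z;S)\le\eta^2n\,(2\ln|\mathcal X|+1),$$
which is the stated bound. ∎

For the first row of Table 1, draw $h$ with probability proportional to $\exp(-\eta\cdot\#\text{training errors})$, where $\eta=C\ln|\mathcal H|/(\epsilon n)\le1$. This standard learner is $2\eta$-differentially private, and its expected number of training errors is at most $\ln|\mathcal H|/\eta$. The calculation in (10) bounds its memorization by $\eta\ln|\mathcal H|$.

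### A.6 Proof of Corollary 3.4

**Lower bound.** Use the instance of Theorem 3.1 and fix $S_{-i}$. Let $r_x$ be the density of $(Z,R)$ given $x_i=x$, relative to its law averaged over $x_i$. Expectations below are under the averaged law. We have $r_x\le1/P(x)$, and privacy gives
$$\mathbb E(r_x-e^\rho)_+\le\delta,\qquad\mathbb E(e^{-\rho}-r_x)_+\le\delta.$$
The function $\varphi(y)=y\ln y-y+1$ satisfies $\varphi(y)\le(y-1)^2$ and $\varphi'(y)=\ln y$. Hence
$$\varphi(r_x)\le3\rho^2+2(e^{-\rho}-r_x)_++(r_x-e^\rho)_+\ln(1/P(x)).$$
Take expectations, average over $x$ and $S_{-i}$, and sum over $i$:
$$I(Z;S\mid R)\le n\big(3\rho^2+\delta(2+\ln|\mathcal X|)\big)\le C\rho^2n.$$
Comparison with Theorem 3.1 gives the claim.

**Upper bound.** Theorem 3.1 of [20], with relative error $1/4$, gives a $(\rho,\delta)$-private nonnegative measure $\mu$ such that, with probability at least $0.99$, for all $A\in\mathcal A$,
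$$|\mu(A)-\hat P(A)|\le\frac{\hat P(A)}4+\tilde O\Big(\frac{\sqrt{\ln|\mathcal X|}\,\ln|\mathcal A|}{\rho n}\Big).$$
The last term is at most $\epsilon/400$ for some $n=\tilde O(d^{3/2}/(\epsilon\rho))$. Then (6) holds. Round $\mu$ to rationals within the remaining slack, store it, and apply the correctness proof of A.5. ∎

A curator who keeps the data can instead compute $\min\{\hat P(A):A\in\mathcal A,\ \hat Q(A)\ge3\epsilon/4\}$, taking the empty minimum to be $1$. By (7) and (9), this is at most $\epsilon/50$ under a deteriorating shift and exceeds $0.41\epsilon$ under a non-deteriorating one. Its sensitivity is $1/n$. Adding Laplace noise therefore gives a private verdict with $n=O(J/(\epsilon\rho))$.

### A.7 Proof of Theorem 3.5

**Lower bound.** In this section let $k=\lfloor d/3\rfloor$, $N=2^{\lfloor b/2\rfloor}$ and $\Gamma=2kN$. Draw $k\times k$ matrices $W^1,\dots,W^L$ with independent uniform entries in $\{0,\dots,N-1\}$. Cluster $\ell$ consists of the points $(c_\ell,u,v)$ with
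$$v=W^\ell u+\Gamma(\mathbf 1+\sigma),\qquad(u,\sigma)\text{ uniform in }\{\pm1\}^{2k}.$$
All training labels are $+1$. All coordinates and weights below lie in $\mathbb F_b$, since $b\ge C\ln d$.

Given $\ell,i,j$ and $\tau\in\{0,\dots,N-1\}$, let $Q$ be the point mass at $y=(c_\ell,e_j,v)$, where $v_i=\tau$ and every other coordinate of $v$ equals $\Gamma$. We show that the monitor's verdict on $Q$ compares $\tau$ with $W^\ell_{ij}$.

*Case $\tau<W^\ell_{ij}$.* The classifier
$$g=\operatorname{sign}\big(v_i-(W^\ell u)_i+\Gamma D_\ell\big)$$
is $+1$ on the whole support of $P$ and $-1$ at $y$. With this ground truth the shift is deteriorating, and the training sample has the stated law.

*Case $\tau\ge W^\ell_{ij}$.* Take $g=f$, and write $y$ in the affine coordinates $(u,\sigma)$ of cluster $\ell$. The two coordinates
$$u_j=1,\qquad\sigma_i=(\tau-W^\ell_{ij})/\Gamma-1$$
lie in $[-1,1]$. The remaining coordinates have Euclidean norm at most $\sqrt kN/\Gamma\le1/2$.

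Suppose $h(y)=-1$. Then, for some vector $\alpha$, we have $h=-1$ at every cluster point $\zeta\in\{\pm1\}^{2k}$ with $\langle\alpha,\zeta-y\rangle\ge0$. The two special coordinates both contribute nonnegatively with probability at least $1/4$. Independently, by (F3), the others contribute a nonnegative total with probability at least $3/32$. So
$$P(h\ne f)\ge\frac{3}{128L}>\epsilon,$$
and $h\notin\mathcal H_p$. Thus every member of $\mathcal H_p$ agrees with $f$ at $y$, and the shift is non-deteriorating.

From $(Z,R)$ one can therefore decide whether $W^\ell_{ij}>\tau$ with error at most $1/3$. Order all binary digits of the matrices entry by entry, most significant first. Given the earlier digits, each digit is determined by one such comparison. By Fano's inequality, its conditional entropy given $Z$, $R$ and the earlier digits is at most the binary entropy of $1/3$, which is below $0.92$ bits. The chain rule gives
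$$H(Z)\ge I(Z;W^1,\dots,W^L\mid R)\ge0.08\,Lk^2\lfloor b/2\rfloor\text{ bits}.$$
Hence the size is $\Omega(d^2b/\epsilon)$.

**Upper bound.** The family $\mathcal A$ has VC dimension at most $d+1$. By the relative approximation theorem [26], $O((d/\epsilon)\ln(1/\epsilon))$ examples ensure that, with probability at least $0.99$,
$$|\hat P(A)-P(A)|\le\tfrac1{10}\max\{P(A),\epsilon/100\}\qquad\text{for all }A\in\mathcal A.$$
Then (8) holds with $\mu=\hat P$, and the Deploy stage of Section 2.2 applies. Each example occupies $O(db)$ bits. ∎

### A.8 Proof of Proposition 3.6

Correlated sampling (see [24]) lets two parties use a shared seed to sample from any two laws on a finite set, with disagreement probability at most twice their total variation distance.

Both stages use it to draw an action list from $\mathcal M$, each applied to its own sample. This is possible because $\mathcal M$ ignores labels. Calibrate stores a uniformly random four-bit hash of its list, with the hash function taken from an independent part of $R$. Deploy flags if its own list hashes to a different value.

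If $Q=P$, the two samples $S,S'$ are identically distributed. Theorem 3.2 bounds the mutual information between a list and its sample by $10^{-4}$. By Pinsker's inequality and the triangle inequality through the marginal law of the list,
$$\mathbb E\operatorname{TV}(\mathcal M(S),\mathcal M(S'))\le2\sqrt{10^{-4}/2}<0.015.$$
So the flag probability is at most $0.03$.

If the shift is deteriorating, apply (8) to both marginals with $A=\{g\ne f\}$. With probability at least $0.96$, the first list gives $\mu(A)\le\epsilon/10$ and the second gives $\mu(A)>\epsilon/10$. The lists then differ, and their hashes differ with probability $15/16$. The flag probability is at least $0.9$. ∎
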